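# State-dependent Delay as a Source of Approximate Trajectory Controllability for Nonautonomous Integrodifferential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a state-dependent delay can allow a localized, or even scalar, control to steer a whole trajectory. The delay is a $C^1$ Lipschitz function $\sigma$ of a suitable seminorm of the state, bounded away from zero and not eventually constant. The delayed nonlinearity is Lipschitz and its range has a dense convex hull. The linear part has a regular resolvent operator and can produce short pulses. Then, from every regular initial history, the controlled trajectories are dense in $L^p(\tau_0,\tau;X)$ for $p<\infty$ and $\tau>\tau_0\ge\liminf_{N\to\infty}\sigma(N)$. This gives approximate controllability of the history segment, and it applies to the heat equation with an analytic memory kernel. Without memory, for controls supported away from an open set and windows longer than $\liminf\sigma$, the conditions on the nonlinearity, the delay and the waiting time are also necessary for the heat equation.

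## 1. Introduction

Heat conduction in a material with memory is described, following Coleman and Gurtin [9], by the equation
$$\frac{\partial y(t,\xi)}{\partial t}=\Delta y(t,\xi)+\int_0^tC(t,s)\Delta y(s,\xi)\,ds .$$
The kernel depends on $t$ and $s$ separately when the material ages. A second hereditary effect occurs when a reaction takes place after a delay that depends on the state, such as a maturation time that varies with the total population [2, 15].

The state of such a system at time $\tau$ includes its past. There are therefore three approximate controllability problems, of increasing strength. One may prescribe the final value $x(\tau)$, the final history segment, or the whole trajectory on a long window. The last two are difficult when the control acts on a small region, because outside this region the trajectory has to solve the uncontrolled equation.

For state-dependent delays, the first problem has been studied extensively; see [12, 4] and their references. Our starting point is the work of Diop, Elghandouri and Ezzinbi [10]. They control $x(\tau)$ for nonautonomous integrodifferential equations with a bounded nonlinearity, a compact resolvent operator and an approximately controllable linear part. Their motivation is that constant delays can miss essential features of a model. In their theorem, however, the delay is part of a perturbation, and the conclusion is the same as for a constant delay.

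The second problem is classical for linear equations with constant delays [16, 18]. For the third, Chalishajar, George, Nandakumaran and Acharya [7] use hypotheses that make the control term surjective. With localized controls, one can track boundary fluxes or point values of parabolic equations [6, 3], or prescribe projections of a trajectory [11]. For the Navier–Stokes system, Nersesyan [19] uses the convective term and the method of Agrachev and Sarychev [1] to track the velocity in a weak norm. For heat equations with memory, Chaves-Silva, Zhang and Zuazua [8] control the memory term by moving the control region.

In this paper we show that the state dependence of the delay can itself solve the second and third problems. We consider
$$\begin{cases}x'(t)=-A(t)x(t)+\displaystyle\int_0^tG(t,s)x(s)\,ds+F\big(x(t-\sigma(q(x(t))))\big)+Bu(t),&t\in[0,\tau],\\ x(t)=\phi(t),&t\le0.\end{cases}\tag{1.1}$$
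Here $X$ is a real reflexive Banach space, $U$ is a real Hilbert space, $B\in\mathcal L(U,X)$, and $F:X\to X$ is Lipschitz. The function $q$ is a continuous seminorm, for instance the norm as in the example of [10]. The delay $\sigma$ is $C^1$, Lipschitz and bounded away from zero. The history $\phi$ is bounded and Lipschitz, with $\phi(0)\in D(A)$. Put
$$r_*=\liminf_{N\to\infty}\sigma(N).$$

Our main result, Theorem 5.1, says that every function on $[\tau_0,\tau]$ with $\tau_0\ge r_*$ can be approximated in $L^p$, $p<\infty$, by a trajectory of (1.1), together with an arbitrary final value. We assume that $\sigma$ is not eventually constant and that $F(X)$ has a dense convex hull. We also need a regularity estimate for the resolvent operator, a control direction that changes $q$, and a pulse condition on the linear part. Without memory, the pulse condition follows from approximate controllability on every subinterval.

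The theorem applies to the heat equation with an analytic kernel $C(t,s)$, the $L^2$ norm as $q$, and $F(v)=h\circ v$. Suppose that $C=0$, that the control is supported away from an open set, and that $\tau-\tau_0>r_*$. Then Theorem 6.3 shows that approximate trajectory controllability holds **if and only if**
$$h(\mathbb R)=\mathbb R,\qquad \sigma\text{ is not eventually constant},\qquad \tau_0\ge r_* .$$
For example, consider the Dirichlet problem on $(0,\pi)$ for
$$y_t=y_{\xi\xi}+y\Big(t-1-\frac{\epsilon}{1+\|y(t)\|_{L^2}},\,\xi\Big)+\beta(\xi)u(t),$$
where $\beta\in C_c^\infty(0,\pi)$ has no vanishing sine coefficient. For every $\epsilon>0$ and $\tau>1$, the single scalar control $u$ produces a dense set of trajectories in $L^2((1,\tau)\times(0,\pi))$. For $\epsilon=0$ this fails on every window. To our knowledge, neither the second nor the third problem had been solved for a state-dependent delay and a control operator with nondense range.

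The proof uses the past of the solution as storage. Short control pulses write chosen vectors at chosen instants. Later, the control adjusts $q(x(t))$ so that the delayed time stops at one of these instants. The delayed term then acts as a force that is not confined to the range of $B$. This force drives the trajectory and also writes the vectors needed one delay later.

Several ingredients are borrowed. Removing a fictitious force by fast oscillations is the convexification principle used in [1, 19]. The averaging effect of a rapidly varying delay was used for stabilization by Michiels, Van Assche and Niculescu [17]. Splitting off the motion along one control direction is the classical Goh transformation.

We give no bound on the cost of the controls. Our solutions may be very large before $\tau_0$, and their delayed time need not be monotone.

We write $\|\cdot\|$ for the norm of $X$, $\|\cdot\|_\infty$ for the supremum norm on $[0,\tau]$, $|S|$ for Lebesgue measure and $\chi_S$ for an indicator function. The letter $M$ denotes constants that may change from line to line.

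Section 2 collects the preliminary material, and Section 3 treats the linear part. In Section 4 we solve (1.1) under a feedback law. Section 5 contains the main theorem. In Section 6 we apply it to the heat equation and prove its sharpness.

## 2. Preliminaries

### 2.1. Resolvent operators

The closed operators $A(t)$ have a common dense domain $Y$, equipped with the graph norm of $A(0)$. We suppose that $A(t),G(t,s)\in\mathcal L(Y,X)$ and that $A(\cdot)y$ and $G(\cdot,\cdot)y$ are of class $C^1$ for $y\in Y$.

We use the following properties of a resolvent operator in the sense of Grimmer [13]. The family $R(t,s)\in\mathcal L(X)$, $0\le s\le t\le\tau$, is strongly continuous, $R(s,s)=I$, and for $y\in Y$ the function $R(t,\cdot)y$ is $C^1$ with
$$\frac{\partial}{\partial s}R(t,s)y=R(t,s)A(s)y-\int_s^tR(t,r)G(r,s)y\,dr.\tag{2.1}$$
We set $(\Phi f)(t)=\int_0^tR(t,s)f(s)\,ds$, so that $\|\Phi f(t)\|\le M\int_0^t\|f\|$. Throughout Sections 2–5 we assume:

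**(H₀)** The linear part has a resolvent operator. There is $M_0$ such that, for $y\in Y$ and Lipschitz $f:[0,\tau]\to X$, the function $z=R(\cdot,0)y+\Phi f$ is Lipschitz and
$$\|z'(t)\|\le M_0\Big(\|y\|_Y+\|f(0)\|+\int_0^t\|f'(s)\|\,ds\Big)\quad\text{a.e.}$$

This holds if $G=0$ and $-A(t)=-A$ generates a $C_0$-semigroup, since then $z'=e^{-tA}(f(0)-Ay)+\Phi f'$.

For $y\in Y$ and a bounded measurable scalar function $\alpha$, put
$$(K_y\alpha)(t)=-\alpha(t)A(t)y+\int_0^t\alpha(s)G(t,s)y\,ds .$$
Then $\|\Phi K_y\alpha(t)\|\le M\int_0^t|\alpha|$.

**Lemma 2.1.** *If $\alpha$ is Lipschitz and $\alpha(0)=0$, then $\alpha y=\Phi(\alpha'y-K_y\alpha)$.*

*Proof.* Integrate the derivative of $s\mapsto\alpha(s)R(t,s)y$ over $[0,t]$, and use (2.1) and Fubini's theorem. ∎

### 2.2. The delay and the initial history

The following conditions are in force in the whole paper.

- $F:X\to X$ is globally Lipschitz, and $q$ is a continuous seminorm on $X$.
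- $\sigma\in C^1([0,\infty))$ has a bounded derivative, and $r_0:=\inf\sigma>0$.
- $\phi:(-\infty,0]\to X$ is bounded and Lipschitz, and $\phi(0)\in Y$.

Lipschitz histories are the usual setting for uniqueness with state-dependent delays [15]. For $x:(-\infty,\tau]\to X$ and $t\in[0,\tau]$, we write
$$\rho_x(t)=t-\sigma(q(x(t))),\qquad \mathcal F[x](t)=F(x(\rho_x(t))).$$
Note that $\rho_x(t)\le t-r_0$.

**Definition 2.2.** A continuous function $x:(-\infty,\tau]\to X$ is a *mild solution* of (1.1) if $x=\phi$ on $(-\infty,0]$ and $x=R(\cdot,0)\phi(0)+\Phi(\mathcal F[x]+Bu)$ on $[0,\tau]$.

**Definition 2.3.** Let $0\le\tau_0<\tau$ and $1\le p<\infty$. Equation (1.1) is *approximately trajectory controllable on $[\tau_0,\tau]$* if, for all $\psi\in L^p(\tau_0,\tau;X)$, $d\in X$ and $\varepsilon>0$, some control $u\in L^2(0,\tau;U)$ has a mild solution $x$ with
$$\|x-\psi\|_{L^p(\tau_0,\tau;X)}+\|x(\tau)-d\|<\varepsilon .$$

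All our statements hold for every such $p$ and every $\phi$ as above.

### 2.3. Adjusting the delay along a control direction

We assume that the control can act on the delay.

**(H₁)** There is $b=Bu_0\in Y$ with $q(b)=1$ such that, for each $v\in X$, the convex function $\alpha\mapsto q(v+\alpha b)$ has only one minimum point.

If $q$ is a strictly convex norm, this just means that $B(U)\cap Y\ne\{0\}$. Another example is $q(v)=|\langle v,v^*\rangle|$, where $v^*\in X^*$ does not vanish on $B(U)\cap Y$.

We write $K=K_b$. For $0<c\le1/6$, define the closed set
$$\Gamma_c=\{v\in X:\ q(v)-q(v-\varsigma cb)\ge2c^2\ \text{ for some }\varsigma\in\{-1,1\}\}.$$

**Lemma 2.4.** *Assume* (H₁).

*(a) If $\alpha\ge1+3q(v)$, then $v+\alpha b\in\Gamma_c$. If $N\ge1+4q(v)$, there is a unique $\ell(v,N)\ge1+3q(v)$ with $q(v+\ell(v,N)b)=N$. The function $\ell$ is Lipschitz, and $\ell(v,N)\le N+q(v)$.*

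*(b) Given a compact set $\mathcal C\subset X$ and $\varepsilon>0$, there is $c$ such that, for each $v\in\mathcal C$, one of the points $v\pm\varepsilon b$ lies in $\Gamma_c$.*

*(c) There are $\delta_c>0$ and a Lipschitz function $\gamma:X\times X\to\mathbb R$ with $\gamma(v,0)=0$ for all $v$, such that*
$$q(v+e+\gamma(v,e)b)=q(v)\qquad\text{for }v\in\Gamma_c,\ \|e\|\le\delta_c .$$

*Proof.* (a) Let $f(\alpha)=q(v+\alpha b)$. For $\alpha\ge1+3q(v)$ we have $f(\alpha)-f(0)\ge\alpha-2q(v)\ge\alpha/3$. By convexity, $f(\alpha)-f(\alpha-c)\ge c/3\ge2c^2$, and $f$ has slope at least $1/3$ on $[1+3q(v),\infty)$. Since $f(1+3q(v))\le N$, the number $\ell$ exists and is unique. Its upper bound is the triangle inequality. If $\ell(v,N)\le\ell(\tilde v,\tilde N)$, the slope bound shows that their difference is at most $3(q(v-\tilde v)+|N-\tilde N|)$.

(b) The continuous function $v\mapsto\max_\pm[q(v\pm\varepsilon b)-q(v\pm\varepsilon b/2)]$ is positive by (H₁). Let $m_0>0$ be its minimum on $\mathcal C$. By convexity, any $c\le\min(1/6,\varepsilon/2,m_0/\varepsilon)$ works.

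(c) Let $v\in\Gamma_c$. Its sign $\varsigma$ is unique by convexity. For $q(e)\le c^3/4$, put $f(\alpha)=q(v+e+\alpha\varsigma b)$. Then
$$f(-c^2/2)-f(-c)\ge\tfrac32c^2-2q(e)\ge c^2,$$
so $f$ has slope at least $c$ on $[-c^2/2,\infty)$. Since $|f(0)-q(v)|\le q(e)$, the equation $f(\alpha)=q(v)$ has a unique root there, and $|\alpha|\le q(e)/c\le c^2/4$. Set $\gamma(v,e)=\varsigma\alpha$.

For two such pairs with the same sign, the slope bound gives
$$c\,|\gamma(v,e)-\gamma(\tilde v,\tilde e)|\le2q(v-\tilde v)+q(e-\tilde e).$$
If the signs differ, convexity gives $q(v-\tilde v)\ge2c^2$, whereas the two values of $\gamma$ differ by at most $c^2/2$. Set also $\gamma=0$ on $X\times\{0\}$. Since $|\gamma(v,e)|\le q(e)/c$, the resulting function is Lipschitz on its domain. McShane's theorem extends it to $X\times X$. ∎

## 3. Pulse controllability of the nonautonomous linear part

The function $\Phi Bu$ is the mild solution of
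$$x'(t)=-A(t)x(t)+\int_0^tG(t,s)x(s)\,ds+Bu(t),\qquad x(0)=0.\tag{3.1}$$
We need it to visit a given vector and to leave almost no trace afterwards.

**(H₂)** For all $s\in(0,\tau)$, $v\in X$ and $\delta>0$, there is $u\in L^2(0,\tau;U)$ such that
$$\|\Phi Bu(s)-v\|<\delta,\qquad \|\Phi Bu(t)\|<\delta\quad\text{for }t\in[0,\tau],\ |t-s|\ge\delta .$$

By density, $u$ can then be chosen Lipschitz. We call (3.1) *approximately controllable on every subinterval* if, for $0\le s_0<s\le\tau$, the vectors $\Phi Bu(s)$ with $u$ supported in $[s_0,s]$ are dense in $X$.

**Theorem 3.1.** *Assume that (3.1) is approximately controllable on every subinterval. Then* (H₂) *holds in each of the following cases.*

*(i) $R(t,s)=R(t,r)R(r,s)$ for $s\le r\le t$, as happens when $G=0$.*

*(ii) For all $t_1\in(0,\tau)$ and $v\in X$, the map $r\mapsto R(\cdot,r)v\in C([t_1,\tau];X)$ is real analytic on $(0,t_1)$.*

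*Proof.* We may assume that $[s-\delta,s+\delta]\subset(0,\tau)$. We use controls supported in this interval, so $\Phi Bu=0$ on $[0,s-\delta]$.

(i) Steer the solution close to $v$ on $[s-\delta,s]$, and then close to $0$ on $[s,s+\delta]$. Afterwards it equals $R(t,s+\delta)\Phi Bu(s+\delta)$, which stays small.

(ii) It suffices to show that $(v,0)$ lies in the closure of the range of
$$u\mapsto\big(\Phi Bu(s),\ \Phi Bu|_{[s+\delta,\tau]}\big)\in X\times C([s+\delta,\tau];X).$$
Let $(x^*,f^*)$ annihilate this range. For each $u_1\in U$ and almost every $r\in(s-\delta,s+\delta)$,
$$\chi_{\{r<s\}}\langle R(s,r)Bu_1,x^*\rangle+\langle R(\cdot,r)Bu_1,f^*\rangle=0 .$$
The second term is analytic and vanishes for $r>s$, so it vanishes identically. Hence the first term vanishes too, and controllability on $[s-\delta,s]$ gives $x^*=0$. The Hahn–Banach theorem concludes the proof. ∎

## 4. Existence and uniqueness of the mild solution of equation (1.1)

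We look for solutions of the form $x=z+\alpha b$, where $\alpha$ is given by a feedback law.

**Theorem 4.1.** *Assume* (H₀) *and* (H₁)*. Let $u:[0,\tau]\to U$ be Lipschitz. Let $\Lambda:[0,\tau]\times X\to\mathbb R$ be Lipschitz on bounded sets and uniformly Lipschitz in its second variable, with $\Lambda(0,\phi(0))=0$.*

*(a) There is a Lipschitz function $z$ such that $\alpha=\Lambda(\cdot,z(\cdot))$ and $x=z+\alpha b$, extended by $\phi$, satisfy*
$$z=R(\cdot,0)\phi(0)+\Phi(\mathcal F[x]+K\alpha+Bu).\tag{4.1}$$
*The function $x$ is a Lipschitz mild solution for the bounded control $u+\alpha'u_0$.*

*(b) If $x$ is a Lipschitz mild solution for a control $u_1$, and $\tilde x$ is any mild solution for a control $u_2$, then $\|\tilde x-x\|_\infty\le M_x\|u_2-u_1\|_{L^1}$, where $M_x$ is independent of $\tilde x$ and $u_2$.*

*In particular, every Lipschitz control has a unique mild solution.*

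*Proof.* (a) Suppose that a Lipschitz solution is known up to a time $t_1\ge0$. Let $x^\circ$ equal $x$ on $(-\infty,t_1]$ and be constant afterwards. In (4.1), replace $\mathcal F[x](t)$ by
$$F\big(x^\circ(t-\sigma(q(z(t)+\Lambda(t,z(t))b)))\big).$$
We obtain a Volterra equation that is globally Lipschitz in $z$. Its Picard iterates $z_n$, started from $z_0\equiv\phi(0)$, converge uniformly to its unique solution. They are therefore uniformly bounded. By (H₀) they are Lipschitz and satisfy
$$\|z_{n+1}'(t)\|\le M\Big(1+\int_0^t\|z_n'\|\Big).$$
Thus $\|z_n'(t)\|\le Me^{Mt}$, and the limit is Lipschitz. It extends the known solution. Since $\rho_x(t)\le t-r_0$, it solves (4.1) up to $\min(t_1+r_0,\tau)$. Finitely many steps give $z$ on $[0,\tau]$.

Adding the identity $\alpha b=\Phi(\alpha'b-K\alpha)$ of Lemma 2.1 to (4.1) shows that $x$ is a mild solution for $u+\alpha'u_0$.

(b) We have
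$$\|\tilde x(\rho_{\tilde x}(t))-x(\rho_x(t))\|\le\sup_{s\le t}\|\tilde x(s)-x(s)\|+\operatorname{Lip}(x)\,|\rho_{\tilde x}(t)-\rho_x(t)| .$$
The right side is at most $M\sup_{s\le t}\|\tilde x(s)-x(s)\|$, and Gronwall's lemma applies. The last assertion follows by taking $\Lambda=0$. ∎

## 5. Approximate trajectory controllability for equation (1.1)

We add two assumptions.

**(H₃)** The convex hull of $F(X)$ is dense in $X$.

**(H₄)** $\sigma$ is not eventually constant, that is, it is constant on no half-line $[N,\infty)$.

**Theorem 5.1.** *Assume* (H₀)–(H₄)*, and let $r_*\le\tau_0<\tau$. Then equation (1.1) is approximately trajectory controllable on $[\tau_0,\tau]$. The control can be chosen in $C_c^\infty((0,\tau);U)$, so that its mild solution is unique.*

We first follow the target by means of a fictitious force, and then remove this force in finitely many steps. The intermediate objects are called plans. We fix $c\in(0,1/6]$; its value will be chosen before any plan is modified.

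**Definition 5.2.** A *plan* $P$ consists of:

1. a Lipschitz function $z:[0,\tau]\to X$ with $z(0)=\phi(0)$;
2. a function $\alpha:[0,\tau]\to\mathbb R$ with $\alpha(0)=0$, which is Lipschitz on each member of a finite Borel partition of $[0,\tau]$;
3. a finite set $Q\subset(0,\tau)\setminus\{\tau_0\}$ of *requests*, and a function $w:(-\infty,\tau]\to X$ equal to $\phi$ on $(-\infty,0]$ and to $z+\alpha b$ on $[0,\tau]\setminus Q$;
4. a Lipschitz control $u$ and a *fictitious force* $g\in L^\infty(0,\tau;X)$;
5. a Borel set $E\subset[0,\tau]$ such that $w(t)\in\Gamma_c$ for almost every $t\in[r_0,\tau]\setminus E$.

With $w^\sharp(t)=\sup_{s\le t-r_0}\|w(s)\|$, the *defect* of $P$ is
$$D(P)=\big\|z-R(\cdot,0)\phi(0)-\Phi(\mathcal F[w]+K\alpha+Bu+g)\big\|_\infty+\int_Ew^\sharp(t)\,dt .$$
A plan $\tilde P$ is an *$\varepsilon$-modification* of $P$ if
$$D(\tilde P)\le D(P)+\varepsilon,\qquad\|\tilde w-w\|_{L^p(\tau_0,\tau;X)}\le\varepsilon,\qquad\tilde w(\tau)=w(\tau).$$

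The values of $w$ on $Q$ are arbitrary: they are the vectors still to be written. Single values matter, because $\rho_w$ may be constant on an interval. In each construction below, the components that are not mentioned are unchanged.

To a plan we attach the finite measure
$$\mu(S)=|\{t\in[0,\tau]:\rho_w(t)\in S\}| .$$
We will repeatedly use the following observation:
$$\text{if }\tilde w=w\text{ outside }S,\text{ then }\mathcal F[\tilde w]=\mathcal F[w]\text{ outside }S\cup\rho_w^{-1}(S).\tag{5.1}$$
This exceptional set has measure at most $|S|+\mu(S)$.

Lemmas 5.3–5.6 are stated under the hypotheses of Theorem 5.1, and $\varepsilon>0$ is arbitrary. The first lemma exchanges a piece of the fictitious force for earlier requests.

**Lemma 5.3 (reading).** *Let $\tau_0\le t_1<t_2\le\tau$ with $t_2-t_1<r_0$. Let $P$ be a plan with $E=\emptyset$, $Q\subset(0,\tau_0)$ and $g=0$ outside $[\tau_0,t_2]$. Then $P$ has an $\varepsilon$-modification with $\tilde E=\emptyset$, $\tilde Q\subset(0,t_1)$ and $\tilde g=g\chi_{[\tau_0,t_1)}$.*

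*Proof.* **Step 1: choice of a level.** Approximate $g\chi_{[t_1,t_2]}$ in $L^1$ by a step function $g_1$ supported in a compact interval $J\subset(t_1,t_2)$. We claim that there is $N\ge2+4\max q(z)$ with
$$\sigma(N)<\min J,\qquad\sigma'(N)\ne0 .$$
Indeed, $\min J>r_*$, so the first inequality holds at arbitrarily large points $N_1$. By (H₄), the largest interval $[N_1,N_2]$ on which $\sigma$ is constant is bounded. There are points with $\sigma'\ne0$ arbitrarily close to the right of $N_2$, which proves the claim.

Near $\sigma(N)$, the function $\sigma$ has a Lipschitz local inverse $\nu$ with values in $[N-1,N+1]$.

**Step 2: construction.** Let $j\ge1$ be an integer. Apply (H₃) to the finitely many values of $jg_1$, using rational weights with a common denominator $m$. We get step functions $v_1,\dots,v_m:J\to X$ such that
$$f:=\frac{\chi_J}{jm}\sum_{i=1}^mF(v_i)\quad\text{satisfies}\quad\|f-g_1\|_\infty\le\frac1j .$$

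Divide $J$ into $nm$ equal intervals $J_k$, and divide each $J_k$ into $j$ equal open subintervals. Taking the subinterval in the same position in every $J_k$ gives $j$ disjoint unions. One of them, say $S=\bigcup_kS_k$ with $S_k\subset J_k$, satisfies
$$|S|\le\tau/j,\qquad\mu(S)\le\tau/j .$$

Choose $\theta_k\in S_k$ so that $s_k=\theta_k-\sigma(N)$ is neither in $Q\cup\{\tau_0\}$ nor an atom of $\mu$. The points $s_k$ are distinct and lie in $(0,t_1)$. Let $i(k)\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$. Add the points $s_k$ to $Q$, and set
$$\tilde w(s_k)=v_{i(k)}(\theta_k),\qquad\tilde\alpha(t)=\ell\big(z(t),\nu(t-s_k)\big)\quad\text{for }t\in S_k .$$
This is well defined for large $n$. With $\tilde g$ as in the statement, it gives a plan by Lemma 2.4(a).

On $S_k$ we have $\rho_{\tilde w}\equiv s_k$. Therefore, on $S$, the function $\mathcal F[\tilde w]$ equals
$$f_n:=\sum_k\chi_{S_k}F(v_{i(k)}(\theta_k)).$$

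**Step 3: estimates.** For almost every $t\notin S$, we have $\rho_{\tilde w}(t)=\rho_w(t)$, and this time is none of the $s_k$. On $S$, the functions $\tilde\alpha$ and $\tilde w$ are bounded in terms of $P$ and $N$ alone. By (5.1),
$$\|\mathcal F[\tilde w]-\mathcal F[w]-f_n\|_{L^1}+\|\tilde\alpha-\alpha\|_{L^1}+\|\tilde w-w\|_{L^p}^p\le M/j,$$
where $M$ does not depend on $j$, $n$ or the $v_i$.

Group the $J_k$ into $n$ blocks of $m$ consecutive intervals. The function $f_n-f$ takes its values in a finite set independent of $n$. It has integral zero on every block that contains no jump of the $v_i$, and the number of other blocks is bounded. Since $R(t,s)v$ is uniformly continuous for each $v$, it follows that $\|\Phi(f_n-f)\|_\infty\to0$ as $n\to\infty$. Finally,
$$D(\tilde P)\le D(P)+\|\Phi(g_1-g\chi_{[t_1,t_2]})\|_\infty+M/j+\|\Phi(f_n-f)\|_\infty .$$
Choosing first $g_1$, then $j$, and then $n$ proves the lemma. ∎

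The second lemma fulfils a request with a new fictitious force.

**Lemma 5.4 (rewriting).** *Let $P$ be a plan with $E=\emptyset$, and let $s\in Q$. Then $P$ has an $\varepsilon$-modification with $\tilde E=\emptyset$, $\tilde Q=Q\setminus\{s\}$, and $\tilde g=g$ outside $(s-\varepsilon,s+\varepsilon)$.*

*Proof.* For small $\delta$, let $W=(s-\delta,s+\delta)$ and $W^*=W\setminus\{s\}$. Put $v=w(s)-z(s)$ and $\theta(t)=(1-|t-s|/\delta)_+$. Define
$$\tilde z=z+\theta v,\qquad\tilde g=g+\theta'v,\qquad\tilde\alpha(s)=0,\qquad\tilde\alpha=1+3\big(\max q(z)+q(v)\big)\ \text{ on }W^* .$$
By Lemma 2.4(a), this gives a plan in which $s$ is no longer a request and $\tilde w(s)=w(s)$.

Thus $\tilde w$ differs from $w$ only on $W^*$, and $\tilde w,\tilde\alpha$ are bounded independently of $\delta$. As $\delta\downarrow0$, the sets $W^*$ decrease to $\emptyset$, so $|W^*|+\mu(W^*)\to0$. By (5.1), $\mathcal F[\tilde w]\to\mathcal F[w]$ in $L^1$. Also $\tilde\alpha\to\alpha$ in $L^1$ and $\tilde w\to w$ in $L^p$.

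It remains to see that $\|\Phi(\theta'v)-\theta v\|_\infty\to0$. This difference vanishes for $t\le s-\delta$. It equals $\int_{s-\delta}^t\theta'(r)(R(t,r)-I)v\,dr$ for $t\in W$, and $\int_W\theta'(r)(R(t,r)-R(t,s))v\,dr$ for $t\ge s+\delta$. Since $\|\theta'\|_{L^1}=2$, strong continuity gives the result. ∎

The third lemma fulfils an early request with the true control. We have no bound on the height of the pulse, so the delayed time must avoid all of it except the requested instant.

**Lemma 5.5 (writing).** *Let $P$ be a plan with $g=0$ and $\emptyset\ne Q\subset(0,\tau_0)$. Let $s=\min Q$, and assume that $\overline E\subset[0,s)$. Then $P$ has an $\varepsilon$-modification with $\tilde g=0$, $\tilde Q=Q\setminus\{s\}$ and $\tilde E\subset E\cup(s-\varepsilon,s+\varepsilon)$.*

*Proof.* Define $W$ and $W^*$ as before. Take $\delta<r_0/2$ so small that $\overline W\subset(0,\tau_0)$ lies to the right of $E$ and contains no other request. Put $v=w(s)-z(s)-\alpha(s)b$, and let $u_\delta$ be a Lipschitz control given by (H₂).

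There is a Lipschitz function $\pi$ that vanishes outside $W$ and satisfies
$$\pi(s)=v,\qquad\|\pi-\Phi Bu_\delta\|_\infty\le2\delta .$$
To obtain it, interpolate $\Phi Bu_\delta$ linearly on a fine grid containing $s$ and $s\pm\delta$, after replacing the value at $s$ by $v$ and the values outside $W$ by $0$. Set
$$\tilde z=z+\pi,\qquad\tilde u=u+u_\delta,\qquad\tilde E=E\cup W .$$

The set $Z=\rho_w^{-1}(W^*)$ lies to the right of $W$ and decreases to $\emptyset$ as $\delta\downarrow0$. Hence $|Z|+\mu(Z)\to0$, and $Z$ does not meet $Q\cup\{\tau\}$ for small $\delta$.

By (H₄), fix $N_1,N_2\ge1+4\max q(z)$ with $\sigma(N_1)\ne\sigma(N_2)$, and take $2\delta<|\sigma(N_1)-\sigma(N_2)|$. For $t\in Z$, define
$$\tilde\alpha(t)=\begin{cases}\ell(z(t),N_1)&\text{if }t-\sigma(N_1)\notin W,\\ \ell(z(t),N_2)&\text{otherwise.}\end{cases}$$
We obtain a plan in which $s$ is no longer a request and $\tilde w=w$ outside $W^*\cup Z$.

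The function $\rho_{\tilde w}$ never takes a value in $W^*$. On $Z$ this holds by construction. On $W$ it holds because $\rho_{\tilde w}(t)\le t-r_0<s-\delta$. Elsewhere $\rho_{\tilde w}=\rho_w\notin W^*$.

Outside $W^*$, the function $\tilde w$ is bounded independently of $\delta$. Hence $\mathcal F[\tilde w]$ is bounded independently of $\delta$ on all of $[0,\tau]$, and (5.1) gives $\mathcal F[\tilde w]\to\mathcal F[w]$ in $L^1$. Also $\tilde\alpha\to\alpha$ in $L^1$ and $\tilde w\to w$ in $L^p(\tau_0,\tau;X)$. Finally, $\tilde w^\sharp=w^\sharp$ on $E\cup W$, so the integral in the defect increases by at most $2\delta\sup\|w\|$. Taking $\delta$ small proves the lemma. ∎

The last lemma turns a finished plan into a solution. The constant in Theorem 4.1(b) is useless here, because it grows with the Lipschitz constant of the plan. We avoid it by a feedback that reproduces the planned delay exactly.

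**Lemma 5.6 (realization).** *There are $D_c,M_c>0$, independent of the plan, with the following property. If $g=0$, $Q=\emptyset$ and $D(P)<D\le D_c$, then some bounded control has a Lipschitz mild solution $x$ with*
$$\|x-w\|_{L^p(\tau_0,\tau;X)}+\|x(\tau)-w(\tau)\|\le M_cD .$$

*Proof.* **Step 1: we may assume that $\alpha$ is Lipschitz.** By inner regularity, choose a compact subset of each member of the partition so that their union $H$ contains $0$ and $\tau$, and so that $|S|+\mu(S)$ is as small as we wish, where $S=[0,\tau]\setminus H$. These compact sets are disjoint, so $\alpha|_H$ is Lipschitz. Extend it affinely across the gaps of $H$, and put $\tilde E=E\cup S$.

The new functions are bounded independently of $H$, so (5.1) controls the first term of the defect. On a gap, $\tilde w$ is within $\operatorname{Lip}(z)|S|$ of the segment joining the values of $w$ at the endpoints. Hence $\tilde w^\sharp(t)\le w^\sharp(t)+\operatorname{Lip}(z)|S|$ unless $t-r_0\in S$, which controls the second term. We thus get an $\varepsilon$-modification with $\varepsilon<D-D(P)$.

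**Step 2: feedback.** Now $w$ is Lipschitz. Apply Theorem 4.1 with the control $u$ of the plan and
$$\Lambda(t,\zeta)=\alpha(t)+\gamma\big(w(t),\zeta-z(t)\big).$$
Write the solution of (4.1) as $z+e$. The mild solution is then $x=w+e+\gamma(w,e)b$. Put $m(t)=\max_{[0,t]}\|e\|$, so that $m(0)=0$. Lemma 2.4(c) gives
$$|\gamma(w(t),e(t))|+\|x(t)-w(t)\|\le M\,m(t).$$
Here and below, $M$ does not depend on the plan.

As long as $m(t)\le\delta_c$, we claim that almost everywhere
$$\|\mathcal F[x](t)-\mathcal F[w](t)\|\le M\big(m(t)+\chi_E(t)w^\sharp(t)\big).$$
For $t\le r_0$, both terms read the fixed Lipschitz function $\phi$, and $|\rho_x(t)-\rho_w(t)|\le Mm(t)$. For almost every $t\in[r_0,\tau]\setminus E$, Lemma 2.4(c) gives $\rho_x(t)=\rho_w(t)$. For $t\in E$, both delayed values have norm at most $w^\sharp(t)+Mm(t)$. The claim follows in all three cases.

Comparing (4.1) with the definition of the defect, we obtain
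$$m(t)\le MD+M\int_0^tm(s)\,ds .$$
Choose $D_c$ with $Me^{M\tau}D_c<\delta_c$. Gronwall's lemma and continuity give $m(\tau)\le Me^{M\tau}D$, which proves the lemma. ∎

*Proof of Theorem 5.1.* Let $\psi$, $d$ and $\varepsilon$ be given.

**Step 1: a plan with zero defect.** Apply Theorem 4.1 with $u=0$ and $\Lambda(t,z)=\min(t/r_0,1)(1+3q(z))$. Call the result $x^0=z^0+\alpha^0b$.

Since $Y$ is dense and $p<\infty$, there are finitely many $y_i\in Y$ and Lipschitz scalar functions $\theta_i$, vanishing on $[0,\tau_0]$, such that $z=z^0+\sum_i\theta_iy_i$ satisfies
$$\|z-\psi\|_{L^p(\tau_0,\tau;X)}+\|z(\tau)-d\|<\varepsilon/4 .$$

Choose $\varepsilon_1>0$ with $\varepsilon_1\|b\|(1+\tau^{1/p})<\varepsilon/4$. Fix $c$ by applying Lemma 2.4(b) to $z([\tau_0,\tau])$ and $\varepsilon_1$. On $[0,\tau_0]$, put $\alpha=\alpha^0$. On $(\tau_0,\tau]$, put $\alpha=\varepsilon_1$ where $z+\varepsilon_1b\in\Gamma_c$, and $\alpha=-\varepsilon_1$ elsewhere. By Lemma 2.4(a) and (b), $w=z+\alpha b$ takes its values in $\Gamma_c$ on $[r_0,\tau]$.

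Take $Q=E=\emptyset$, $u=0$ and
$$g=\mathcal F[x^0]-\mathcal F[w]+K(\alpha^0-\alpha)+\sum_i(\theta_i'y_i-K_{y_i}\theta_i).$$
This force vanishes on $[0,\tau_0]$, and the plan has zero defect by Lemma 2.1.

Fix $0<D\le D_c$ with $(1+M_c)D<\varepsilon/4$. We now make finitely many modifications, the $k$-th with tolerance at most $2^{-k}D$.

**Step 2: removal of the fictitious force.** Divide $[\tau_0,\tau]$ into intervals of length less than $r_0$, and treat them from right to left. For an interval $[t_1,t_2]$, first apply Lemma 5.3. Then apply Lemma 5.4 to each request in $(\tau_0,t_1)$, with a tolerance so small that the added force is supported in $(\tau_0,t_1)$.

The new plan has $E=\emptyset$, $Q\subset(0,\tau_0)$ and $g=0$ outside $[\tau_0,t_1]$. We can therefore proceed to the next interval. After the last one, $g=0$.

**Step 3: removal of the requests.** Apply Lemma 5.5 to the remaining requests, from left to right. Each time, take the tolerance so small that $\overline E$ stays to the left of the next request.

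**Step 4: conclusion.** The final plan has $g=0$, $Q=\emptyset$ and defect less than $D$. Lemma 5.6 gives a Lipschitz mild solution whose total error is less than $3\varepsilon/4$. Approximate its control in $L^1$ by a function in $C_c^\infty((0,\tau);U)$, and apply Theorem 4.1. ∎

Taking $\tau_0=\tau-r$ gives controllability of the history $x_\tau(\theta)=x(\tau+\theta)$.

**Corollary 5.7.** *Assume* (H₀)–(H₄)*. If $r>0$ and $\tau\ge r+r_*$, the pairs $(x(\tau),x_\tau)$ are dense in $X\times L^p(-r,0;X)$.*

For semigroups, Theorem 3.1(i) reduces the linear hypotheses to standard ones.

**Corollary 5.8.** *Let $X$ be a Hilbert space, $q$ its norm, $G=0$, and $-A(t)=-A$ the generator of a $C_0$-semigroup. Assume that $(-A,B)$ is approximately controllable in every positive time, that $B(U)\cap D(A)\ne\{0\}$, and that* (H₃) *and* (H₄) *hold. Then (1.1) is approximately trajectory controllable on $[\tau_0,\tau]$ whenever $r_*\le\tau_0<\tau$.*

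## 6. Application

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with smooth boundary, and let $\omega\subset\Omega$ be open and nonempty. Consider
$$\begin{cases}y_t=\Delta y+a(t)y+\displaystyle\int_0^tC(t,s)\Delta y(s,\xi)\,ds+h\big(y(t-\sigma(\|y(t)\|_{L^2}),\xi)\big)+Bu(t)&\text{in }(0,\tau)\times\Omega,\\ y=0&\text{on }(0,\tau)\times\partial\Omega,\\ y(t)=\phi(t)&\text{for }t\le0.\end{cases}\tag{6.1}$$
Here $X=L^2(\Omega)$, $Y=H^2(\Omega)\cap H_0^1(\Omega)$, and $\sigma,\phi$ are as in Section 2.2. The function $h:\mathbb R\to\mathbb R$ is Lipschitz. The functions $a$ and $C$ are real analytic near $[0,\tau]$ and $\{0\le s\le t\le\tau\}$, respectively. This is the model of [10, Section 6], with the norm-dependent delay used there and without gradient dependence in $h$.

We allow two kinds of control:

- **localized control:** $U=L^2(\Omega)$ and $Bu=\chi_\omega u$;
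- **scalar control:** $\Omega=(0,\pi)$, $U=\mathbb R$ and $Bu=u\beta$, where $\beta\in C_c^\infty(\omega)$ has no vanishing sine coefficient.

Such functions $\beta$ exist by Baire's theorem. In both cases (H₁) holds with some $b\in C_c^\infty(\omega)$.

For convolution kernels, approximate controllability of the linear part with localized control is due to Barbu and Iannelli [5] and to Halanay and Pandolfi [14]. We need two-time kernels and the stronger property (H₂). The changes of unknown below are forms of MacCamy's trick, which is also used in [14].

**Proposition 6.1.** *The linear part of (6.1) satisfies* (H₀) *and* (H₂).

*Proof.* Let $(e_j)$ be an orthonormal basis of Dirichlet eigenfunctions, with eigenvalues $\lambda_j>0$. For $\lambda\in\mathbb R$, let $R_\lambda(t,s)$ be the resolvent of the scalar equation obtained by replacing $-\Delta$ by $\lambda$. For fixed $t$, the function $\varphi=R_\lambda(t,\cdot)$ is the solution of
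$$-\varphi'(s)=(a(s)-\lambda)\varphi(s)-\lambda\int_s^tC(r,s)\varphi(r)\,dr\tag{6.2}$$
with $\varphi(t)=1$.

**Step 1: the resolvent operator and its analyticity.** Put
$$\mathcal D\varphi(s)=(a(s)+C(s,s))\varphi(s)-\int_s^t\partial_sC(r,s)\varphi(r)\,dr .$$
The function $\eta(s)=\varphi(s)+\int_s^tC(r,s)\varphi(r)\,dr$ satisfies $\eta'=\lambda\eta-\mathcal D\varphi$. Therefore
$$\varphi(s)=e^{-\lambda(t-s)}+\int_s^t\big[e^{-\lambda(r-s)}\mathcal D\varphi(r)-C(r,s)\varphi(r)\big]dr .$$

For a small $\kappa$ independent of $t$, this equation makes sense in the rectangle
$$V_t=\{s\in\mathbb C:-\kappa<\operatorname{Re}s<t,\ |\operatorname{Im}s|<\kappa\},$$
with integration along $[s,t]$. For $\lambda\ge0$, all the exponentials have modulus at most $1$. The $k$-th term of the Neumann series is thus bounded by $(M|t-s|)^k/k!$. Hence $R_\lambda(t,s)$ is jointly continuous, holomorphic in $s\in V_t$, and bounded uniformly in $\lambda\ge0$, $t$ and $s$.

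It follows that $R(t,s)v=\sum_jR_{\lambda_j}(t,s)\langle v,e_j\rangle e_j$ defines the resolvent operator. For $s\in V_{t_1}$, the series converges in $C([t_1,\tau];X_{\mathbb C})$, uniformly in $s$. This proves condition (ii) of Theorem 3.1.

**Step 2: assumption (H₀).** By spectral truncation, it suffices to treat $y$ and $f$ with finitely many modes. If $z=R(\cdot,0)y+\Phi f$, then $\eta(t)=z(t)+\int_0^tC(t,s)z(s)\,ds$ solves $\eta'=\Delta\eta+f+\mathcal Ez$, where
$$\mathcal Ez(t)=(a(t)+C(t,t))z(t)+\int_0^t\partial_tC(t,s)z(s)\,ds .$$
Since the heat semigroup is contractive,
$$\|\eta'(t)\|\le\|\eta'(0)\|+\int_0^t\|(f+\mathcal Ez)'\| .$$
Together with $\|z(t)\|\le\|y\|+\int_0^t\|z'\|$, this yields
$$\|z'(t)\|\le M\Big(\|y\|_Y+\|f(0)\|+\int_0^t\|f'\|+\int_0^t\|z'\|\Big).$$
Gronwall's lemma gives (H₀).

**Step 3: controllability on every subinterval.** Suppose that $B^*R(t,s)^*v=0$ for $s\in[t-\delta,t]$, with $t$ fixed. We must show that $v=0$. We may assume that $\delta\max|C|\le1/4$.

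Fix $u_1\in U$, and put $c_j=\langle v,e_j\rangle\langle Bu_1,e_j\rangle$. Then $\sum|c_j|<\infty$ and $\sum c_jR_{\lambda_j}(t,s)=0$ on $[t-\delta,t]$. For $k\ge1$, set
$$\varphi_k(s)=\sum_j\frac{c_jR_{\lambda_j}(t,s)}{k^2+\lambda_j},\qquad S(k)=\sum_j\frac{c_j}{k^2+\lambda_j}.$$
Since $\lambda_j/(k^2+\lambda_j)=1-k^2/(k^2+\lambda_j)$, the function $\varphi_k$ solves (6.2) with $\lambda=-k^2$ on $[t-\delta,t]$. Hence $\varphi_k=S(k)R_{-k^2}(t,\cdot)$ there.

Let $k^2\ge4\max|a|$. As long as $R_{-k^2}(t,\cdot)$ is positive and nonincreasing on $[s,t]$, equation (6.2) gives
$$-\partial_sR_{-k^2}(t,s)\ge\tfrac12k^2R_{-k^2}(t,s).$$
By continuity this holds on all of $[t-\delta,t]$, so $R_{-k^2}(t,t-\delta)\ge e^{\delta k^2/2}$. The functions $\varphi_k$ are uniformly bounded, and thus $|S(k)|\le Me^{-\delta k^2/2}$.

The function $S$ is bounded and holomorphic for $\operatorname{Re}k>1$, and it decays faster than every exponential along the real axis. By the Phragmén–Lindelöf theorem, $S\equiv0$. Taking residues, we find $B^*\Pi v=0$ for every eigenprojection $\Pi$.

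For a localized control, $\Pi v$ is analytic in $\Omega$ and vanishes on $\omega$, so $\Pi v=0$. For a scalar control, the eigenvalues are simple and $\langle\beta,e_j\rangle\ne0$, so again $\Pi v=0$. Hence $v=0$, and Theorem 3.1 gives (H₂). ∎

**Theorem 6.2.** *Assume that*

*(i) $h(\mathbb R)=\mathbb R$;*

*(ii) $\sigma$ is not eventually constant;*

*(iii) $\tau_0\ge r_*$.*

*Then, for $\tau>\tau_0$, equation (6.1) is approximately trajectory controllable on $[\tau_0,\tau]$, with either kind of control.*

*Proof.* The map $F(v)=h\circ v$ is Lipschitz on $L^2(\Omega)$. By (i), its range contains all simple functions, so (H₃) holds. Apply Proposition 6.1 and Theorem 5.1. ∎

In the absence of memory, the converse holds.

**Theorem 6.3.** *Let $C=0$, $\Omega\setminus\overline\omega\ne\emptyset$ and $0\le\tau_0<\tau$. If $\tau-\tau_0>r_*$, then (6.1) is approximately trajectory controllable on $[\tau_0,\tau]$ if and only if (i), (ii) and (iii) hold. Conditions (i) and (iii) are necessary for windows of any length.*

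*Proof.* Only necessity remains. Fix $\zeta\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\zeta\ge0$ and $\|\zeta\|=1$. For any mild solution $y$, the function $m(t)=\langle y(t),\zeta\rangle$ satisfies $m(t)\le\|y(t)\|$ and
$$m'(t)=\langle y(t),\Delta\zeta+a(t)\zeta\rangle+\langle h(y(\rho_y(t))),\zeta\rangle .\tag{6.3}$$

Suppose that one of the conditions fails. We claim that there are an open interval $I\subset(\tau_0,\tau)$ and constants $N,M$, independent of the solution, such that
$$(m(t)-N)_+\le(m(s)-N)_++M\big(1+\|y\|_{L^1(\tau_0,\tau;X)}\big)\qquad\text{for }s<t\text{ in }I.\tag{6.4}$$
It suffices to bound the last term of (6.3) from above on the set where $m>N$.

- If (i) fails, then $h$ is bounded on one side. Changing $y$ into $-y$ if necessary, we may assume that it is bounded above. Take $I=(\tau_0,\tau)$ and $N=0$.
- If (iii) fails, choose $\tau_0<\tau_1<\min(\tau,r_*)$ and $N$ such that $\sigma>\tau_1$ on $[N,\infty)$. Take $I=(\tau_0,\tau_1)$. Where $m>N$ we have $\rho_y<0$, so the delayed term reads the bounded history $\phi$.
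- If (ii) fails and $\tau-\tau_0>r_*$, choose $N$ such that $\sigma=r_*$ on $[N,\infty)$. Take $I=(\tau_0+r_*,\tau)$. Where $m>N$, the delayed term is at most $M(1+\|y(t-r_*)\|)$.

This proves (6.4). If solutions converge to $\psi$ in $L^p(\tau_0,\tau;X)$, a subsequence converges almost everywhere. By (6.4), $\langle\psi,\zeta\rangle$ is then essentially bounded above on compact subsets of $I$. For $t_*\in I$, the target $\psi(t)=|t-t_*|^{-1/(2p)}\zeta$ is therefore not a limit of trajectories. ∎

**Remark 6.4.** Let $C=0$ and $\Omega\setminus\overline\omega\ne\emptyset$.

1. For $r>r_*$, the pairs $(y(\tau),y_\tau)$ are dense in $X\times L^p(-r,0;X)$ exactly when (i) and (ii) hold and $\tau\ge r+r_*$. In particular, a bounded $h$, as assumed in [10], rules out this property.
2. Let $\sigma\equiv r$, $a=0$ and $h(v)=\kappa v$. On $((k-1)r,kr)\times(\Omega\setminus\overline\omega)$, every solution satisfies $(\partial_t-\Delta)^ky(t)=\kappa^k\phi(t-kr)$ in the sense of distributions. This identity passes to $L^p$ limits. Hence, with a constant delay, the trajectories are dense on no window, however short or late.
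3. The restriction $p<\infty$ is needed. If $\tau-\tau_0>\sup\sigma$ and solutions converge uniformly to $\psi$ on $[\tau_0,\tau]$, then (6.3) forces $\langle\psi,\zeta\rangle$ to be Lipschitz on $[\tau_0+\sup\sigma,\tau]$.

## References

[1] A. A. Agrachev, A. V. Sarychev, Navier–Stokes equations: controllability by means of low modes forcing, *J. Math. Fluid Mech.* 7 (2005), 108–152.

[2] W. G. Aiello, H. I. Freedman, J. Wu, Analysis of a model representing stage-structured population growth with state-dependent time delay, *SIAM J. Appl. Math.* 52 (1992), 855–869.

[3] J. Apraiz, J. A. Bárcena-Petisco, J. Muñoz-Matute, Tracking controllability on moving targets for parabolic equations, arXiv:2603.28449.

[4] S. Arora, M. T. Mohan, J. Dabas, Approximate controllability of fractional order non-instantaneous impulsive functional evolution equations with state-dependent delay in Banach spaces, arXiv:2106.02939.

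[5] V. Barbu, M. Iannelli, Controllability of the heat equation with memory, *Differential Integral Equations* 13 (2000), 1393–1412.

[6] J. A. Bárcena-Petisco, E. Zuazua, Tracking controllability for the heat equation, arXiv:2310.00314.

[7] D. N. Chalishajar, R. K. George, A. K. Nandakumaran, F. S. Acharya, Trajectory controllability of nonlinear integro-differential system, *J. Franklin Inst.* 347 (2010), 1065–1075.

[8] F. W. Chaves-Silva, X. Zhang, E. Zuazua, Controllability of evolution equations with memory, *SIAM J. Control Optim.* 55 (2017), 2437–2459.

[9] B. D. Coleman, M. E. Gurtin, Equipresence and constitutive equations for rigid heat conductors, *Z. Angew. Math. Phys.* 18 (1967), 199–208.

[10] M. A. Diop, M. Elghandouri, K. Ezzinbi, Approximate controllability for nonautonomous integrodifferential equations with state-dependent delay, arXiv:2403.02326.

[11] S. Ervedoza, Control issues and linear projection constraints on the control and on the controlled trajectory, arXiv:1909.01649.

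[12] X. Fu, Approximate controllability of semilinear non-autonomous evolution systems with state-dependent delay, *Evol. Equ. Control Theory* 6 (2017), 517–534.

[13] R. C. Grimmer, Resolvent operators for integral equations in a Banach space, *Trans. Amer. Math. Soc.* 273 (1982), 333–349.

[14] A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, *J. Math. Anal. Appl.* 425 (2015), 194–211.

[15] F. Hartung, T. Krisztin, H.-O. Walther, J. Wu, Functional differential equations with state-dependent delays: theory and applications, in *Handbook of Differential Equations: Ordinary Differential Equations*, Vol. III, Elsevier, 2006, 435–545.

[16] A. Manitius, R. Triggiani, Function space controllability of linear retarded systems: a derivation from abstract operator conditions, *SIAM J. Control Optim.* 16 (1978), 599–645.

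[17] W. Michiels, V. Van Assche, S.-I. Niculescu, Stabilization of time-delay systems with a controlled time-varying delay and applications, *IEEE Trans. Automat. Control* 50 (2005), 493–504.

[18] S. Nakagiri, M. Yamamoto, Controllability and observability of linear retarded systems in Banach spaces, *Internat. J. Control* 49 (1989), 1489–1504.

[19] V. Nersesyan, Approximate controllability of Lagrangian trajectories of the 3D Navier–Stokes system by a finite-dimensional force, *Nonlinearity* 28 (2015), 825–848.
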